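\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{An exact correlatively sparse relaxation for randomly perturbed polynomial saddle point problems}
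\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saddle points of polynomials, without any convexity, over compact sets that satisfy the linear independence constraint qualification. The data are correlatively sparse with the running intersection property. The coefficients of each variable and of its square in the payoff are perturbed by independent uniform noise of size $\sigma$. We prove that, with probability at least $1-\delta$, a single sparse Moment-SOS relaxation solves the perturbed problem exactly. If a saddle point exists, it is unique and equals the vector of first moments. Otherwise, the duality gap and the variance of the moment solution are at least inverse polynomial. For fixed degree and block size, the relaxation has size polynomial in the dimensions of the problem, the magnitude of the coefficients, a condition number of the constraints, $1/\sigma$ and $1/\delta$. Without the perturbation, it is NP-hard to tell a zero duality gap from a gap of at least one, even for cubics over boxes with blocks of three variables.
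\end{abstract}

\section{Introduction}
Let $F$ be a real polynomial in $x\in\R^n$ and $y\in\R^{n'}$, and let $X\subseteq\R^n$ and $Y\subseteq\R^{n'}$ be nonempty compact sets given by polynomial equations and inequalities. The \emph{saddle point problem} is to find $(x^*,y^*)\in X\times Y$ with
\begin{equation}\label{eq:saddle}
F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)\qquad\forall\,x\in X,\ y\in Y,
\end{equation}
or to detect that there is no such point. A saddle point exists exactly when the \emph{duality gap}
\[
\Gamma(F):=\min_{x\in X}\max_{y\in Y}F(x,y)-\max_{y\in Y}\min_{x\in X}F(x,y)
\]
is zero. Nie, Yang and Zhou \cite{NYZ} solve \eqref{eq:saddle} with the Lagrange multiplier expressions (LMEs) of \cite{Nie19}. Their algorithm computes a Karush--Kuhn--Tucker (KKT) point and tests it. If the test fails, it adds a cut such as $F(x,y')\le F(x,y)$ and repeats. It terminates for generic data, and it also allows noncompact sets.

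Write $z=(x,y)$ and $N=n+n'$. Let $\cI_1,\dots,\cI_s$ be blocks covering $[N]:=\{1,\dots,N\}$, each consisting only of indices of $x$ or only of indices of $y$, and put $z^{(i)}=(z_k)_{k\in\cI_i}$. We call \eqref{eq:saddle} \emph{correlatively sparse} if
\begin{enumerate}
\item[(1)] each constraint of $X$ or $Y$ is a polynomial in one $z^{(i)}$;
\item[(2)] each monomial of $F$ is a monomial in one block of $x$ times a monomial in one block of $y$;
\item[(3)] the \emph{running intersection property} (RIP) holds: for $i\ge2$, the set $\cC_i:=\cI_i\cap(\cI_1\cup\dots\cup\cI_{i-1})$ is contained in some $\cI_t$ with $t<i$.
\end{enumerate}
If $F$, $X$ and $Y$ follow a joint sparsity pattern with the RIP in the sense of \cite{Las06,WKKM}, then splitting each block between the two players gives (1)--(3). Condition (2) is more general, since any block of $x$ may interact with any block of $y$.

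Qu and Tang \cite{QT} constructed correlatively sparse LMEs (CS-LMEs) for minimization. They closed by asking whether these lead to a sparse counterpart of \cite{NYZ}. The KKT conditions can be kept sparse, but the cuts involve all blocks, and there may be exponentially many KKT points to remove. We solve the sparse problem by a different route, which uses no cuts and no multiplier expressions. We prove the following.
\begin{itemize}
\item Assume the linear independence constraint qualification (LICQ), and add uniform noise of size $\sigma$ to the coefficients of $z_k$ and $z_k^2$ in $F$. With probability at least $1-\delta$, one sparse semidefinite program (SDP) decides whether the perturbed payoff has a saddle point, and returns it exactly if so. For fixed degree and block size, the size of the SDP is polynomial in the dimensions, the magnitude of the coefficients, a condition number of the constraints, $1/\sigma$ and $1/\delta$ (Theorem~\ref{thm:main}).
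\item No comparable guarantee holds in the worst case, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\item For minimization under the same hypotheses, the sparse sum-of-squares (SOS) relaxation and the CS-LME relaxation, both with redundant bounds on the variables, are tight at polynomial order (Corollary~\ref{cor:min}).
\end{itemize}
The central step is Theorem~\ref{thm:gap}. It says that the perturbed problem is unlikely to have a small duality gap unless it has an exact, well-conditioned saddle point. The proof compares volumes, and so avoids a union bound over KKT points.

Our relaxation is the sparse form of the hierarchy that Laraki and Lasserre \cite{LL} use to approximate mixed strategies. For dense minimization, generic finite convergence is due to Nie \cite{Nie14}, and the exact order is bounded under optimality conditions in \cite{Quant}. For sparse minimization, Nie, Qu, Tang and Zhang \cite{NQTZ} characterize tightness through a splitting of the objective into nonnegative block polynomials, and asymptotic rates are given in \cite{KMR}. The probabilistic model is that of smoothed analysis \cite{ST}. Sources of individual techniques are named where they are used.

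Section~\ref{sc:pre} fixes notation and assumptions. Section~\ref{sc:relax} presents the hardness result, the relaxation and the main theorem. Section~\ref{sc:gap} analyzes the perturbed problem, and Section~\ref{sc:cert} builds exact sparse certificates. Section~\ref{sc:cons} combines the two, and Section~\ref{sc:dis} lists open questions.

\section{Preliminaries}\label{sc:pre}
\subsection{Notation and definitions}
The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Put $Z=X\times Y$. We allow $n'=0$, in which case $Y$ is a point. Let $c_1,\dots,c_m$ be the constraints of both players, with $c_j=0$ for $j\in E$ and $c_j\ge0$ for $j\notin E$. Each is assigned to a block containing its variables. All blocks have at most $w$ elements, and $F$ and all $c_j$ have degree at most $D$, where $D\ge2$.

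For $z=(x,y)$ and $u=(x',y')$, define
\[
\Psi(z,u):=F(x,y')-F(x',y),\qquad \gap(u):=\max_{z\in Z}\Psi(u,z).
\]
Then $\Psi(z,u)=-\Psi(u,z)$ and $\Gamma(F)=\min_{u\in Z}\gap(u)$. The saddle points are the $u\in Z$ with $\gap(u)=0$. For fixed $u$, the polynomial $\Psi(\cdot,u)$ is \emph{sparse}, meaning that it lies in $\sum_i\R[z^{(i)}]$.

Let $\varsigma_k=1$ for $k\le n$ and $\varsigma_k=-1$ for $k>n$. For $\theta=(a,b)\in\R^N\times\R^N$, put
\begin{equation}\label{eq:pert}
F_\theta(z):=F(z)+\sum_{k=1}^N\varsigma_k\,(a_kz_k+b_kz_k^2).
\end{equation}
Probabilities refer to the uniform distribution of $\theta$ on $\Theta:=[-\sigma,\sigma]^{2N}$, and $\sigma,\delta\in(0,1)$. The function $\Psi_\theta$ attached to $F_\theta$ satisfies
\begin{gather}
\Psi_\theta(z,u)=\Psi(z,u)+a^\top(z-u)+b^\top(z\circ z-u\circ u),\label{eq:psi}\\
\Psi_{(a,b)}(u',u)+\Psi_{(a',b)}(u,u')=(a-a')^\top(u'-u).\label{eq:skew}
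\end{gather}

\subsection{A condition number for the constraints}
As in the theory of LMEs \cite{Nie19,QT}, let
\[
G(z):=\begin{bmatrix}\nabla c_1(z)\ \cdots\ \nabla c_m(z)\\ \operatorname{diag}(c_1(z),\dots,c_m(z))\end{bmatrix}.
\]
Also put $\viol(z):=\sum_{j\in E}|c_j(z)|+\sum_{j\notin E}\max\{0,-c_j(z)\}$. The following is assumed throughout.

\begin{assumption}\label{ass}
The problem is correlatively sparse, $\emptyset\ne Z\subseteq[-1,1]^N$, and $\kappa\ge1$ is such that
\begin{enumerate}
\item[(a)] $\|G(z)\lambda\|\ge\|\lambda\|/\kappa$ for all $z\in Z$ and $\lambda\in\R^m$;
\item[(b)] $\dist(z,Z)\le\kappa\,\viol(z)$ for all $z\in\Omega:=[-2,2]^N$.
\end{enumerate}
\end{assumption}

A finite $\kappa$ exists if and only if the LICQ holds at every point of $Z$. Indeed, the LICQ at $z$ means that $G(z)$ has full column rank. It gives (a) by compactness, and (b) by Robinson's local error bound \cite{Rob} and compactness. For a product of unit balls and unit spheres with their usual quadratic descriptions, in particular for the cube, one can take $\kappa=1$.

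Fix a number
\begin{equation}\label{eq:R}
R\ge\max\{2,\,N,\,m,\,s,\,\kappa,\,\|F\|_1,\,\|c_1\|_1,\dots,\|c_m\|_1,\,1/\sigma,\,1/\delta\}.
\end{equation}
A positive number is \emph{moderate} if it lies between $R^{-C}$ and $R^{C}$, where $C$ depends only on $w$ and $D$. The letter $K$ denotes a moderate number, at least $1$, which may be enlarged a bounded number of times in a proof. It never depends on a parameter that is still to be chosen. For $\theta\in[-2,2]^{2N}$, the polynomials $F_\theta$, $\Psi_\theta$, $c_j$ and their derivatives of order at most three are bounded by $K$ on any ball of moderate radius about the origin. So $\gap$ is $K$-Lipschitz on the cube, and (b) gives
\begin{equation}\label{eq:gapviol}
\Gamma(F_\theta)\le\gap(z)+K\viol(z)\qquad\forall z\in[-1,1]^N.
\end{equation}

\subsection{Standard estimates}
\begin{lemma}\label{lem:std}
\begin{enumerate}
\item[(a)] Let $H$ be symmetric, with $\|H\|\le K$ and $e^\top He\ge t\|e\|^2$ on a subspace $T$, where $t>0$. Then, for all $e$,
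\[e^\top He\ge\tfrac t2\|e\|^2-(K+t+2K^2/t)\dist(e,T)^2.\]
\item[(b)] Let $\Phi:\R^k\to\R^k$ have second derivative bounded by $K$ on the unit ball about $p$. If $\|\Phi'(p)^{-1}\|\le K$ and $\|\Phi(p)\|\le1/(4K^3)$, then $\Phi$ has a zero within $2K\|\Phi(p)\|$ of $p$.
\item[(c)] Consider a box of dimension at most $w$ with moderate sides. Suppose $|\varphi|\le K$ on it, and $|\varphi(p)-\varphi(q)|\le\eps$ whenever $\|p-q\|\le\rho$, with $\eps,\rho$ moderate. Then some polynomial of degree at most $K$ is within $2\eps$ of $\varphi$. Also, a polynomial whose degree and supremum norm on the box are at most $K$ has moderately bounded derivatives of order at most three there.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $e=e_1+e_2$ with $e_1\in T$ and $e_2\perp T$, and use $2K\|e_1\|\|e_2\|\le\frac t2\|e_1\|^2+\frac{2K^2}t\|e_2\|^2$. For (b), the map $q\mapsto q-\Phi'(p)^{-1}\Phi(q)$ is a $\frac12$-contraction of the stated ball into itself. For (c), use tensor product Bernstein polynomials with Chebyshev's inequality, and then Markov's inequality for derivatives.
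\end{proof}

\section{A sparse relaxation for saddle points}\label{sc:relax}
\subsection{Limitation of sparsity in the worst case}
For bounded block size, a sparse polynomial can be minimized over a box to inverse polynomial accuracy in polynomial time \cite{BM}. Saddle points behave differently.

\begin{theorem}\label{thm:hard}
It is NP-hard to distinguish $\Gamma(F)=0$ from $\Gamma(F)\ge1$. This holds even when $Z=[-1,1]^N$, the payoff $F$ is cubic, $\|F\|_1$ is polynomial in $N$, and $F$ follows a joint pattern with the RIP whose blocks have at most three variables.
\end{theorem}
\begin{proof}
We use other boxes, which can be rescaled. Take a 3-CNF formula with clauses $1,\dots,q$, each on three distinct variables. If variable $i$ occurs in clause $j$, let $\ell_{ij}(x)$ be the literal $x_i$ or $1-x_i$. Let $x\in[0,1]^n$, and let $y$ consist of $\tau\in[0,q]$ and $v_0,v_{ij}\in[0,1]$. Put
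\[
F=2\sum_ix_i(1-x_i)+v_0(2-8\tau^2)+\sum_{(i,j)}v_{ij}\big(1-\ell_{ij}(x)-4(\tau-j)^2\big).
\]
The blocks $\{\tau,v_0\}$ and $\{\tau,x_i,v_{ij}\}$, grouped by $i$, have the RIP. Set $\varphi_0=2$, and $\varphi_j=\sum_i(1-\ell_{ij})$ for $j\ge1$. If $j$ is an integer nearest to $\tau$, the terms belonging to other indices are nonpositive. Hence
\[
F\le2\sum_ix_i(1-x_i)+\varphi_j(x),
\]
and for each $j$ some $y$ gives equality for all $x$. A single clause can always be satisfied, so $\max_y\min_xF=2$. If the formula is satisfiable, then $\min_x\max_yF=2$ as well. Otherwise, round $x$ to a nearest Boolean point $x'$ and take a clause $j$ violated by $x'$. Then $\varphi_j(x)\ge3-\sum_i|x_i-x_i'|$ and $2x_i(1-x_i)\ge|x_i-x_i'|$. So $\min_x\max_yF\ge3$.
\end{proof}

\subsection{The relaxation}
Fix an order $d\ge D$. For each block $i$, consider the polynomials
\[
s_0+\sum_{k\in\cI_i}s_k\,(1-z_k^2)+\sum_{j\notin E}s_j'\,c_j+\sum_{j\in E}p_j\,c_j.
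\]
Here $j$ runs over the constraints of the block, $s_0,s_k,s_j'$ are SOS in $z^{(i)}$, $p_j\in\R[z^{(i)}]$, and every term has degree at most $2d$. Let $\cQ_d^X$ and $\cQ_d^Y$ be the sums of these cones over the blocks of $x$ and of $y$, and let $\cQ_d=\cQ_d^X+\cQ_d^Y$. If $n'=0$, take $\cQ_d^Y=\R_{\ge0}$.

Let $\cM_d^X$ be the set of linear functionals $L$ on the span of $\cQ_d^X$ with $L(1)=1$ and $L\ge0$ on $\cQ_d^X$. Define $\cM_d^Y$ likewise. For monomials $p,q$ of degree at most $d$ in one block of $x$, a telescoping sum gives $1-p^2\in\cQ_d^X$, and
\[
2(1\pm pq)=(p\pm q)^2+(1-p^2)+(1-q^2).
\]
The same holds for $y$. So all moments lie in $[-1,1]$, and $\cM_d^X$ and $\cM_d^Y$ are compact convex sets. They contain the evaluations at the points of $X$ and $Y$, respectively.

For $F=\sum F_{\alpha\beta}x^\alpha y^\beta$, put $F(L,L')=\sum F_{\alpha\beta}L(x^\alpha)L'(y^\beta)$. The relaxation is the bilinear game
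\begin{equation}\label{eq:relax}
\min_{L\in\cM_d^X}\ \max_{L'\in\cM_d^Y}F(L,L').
\end{equation}
Since $1$ is interior to $\cQ_d^Y$ in its span, \eqref{eq:relax} is the SDP
\[
\inf\big\{\gamma:\ L\in\cM_d^X,\ \ \gamma-F(L,y)\in\cQ_d^Y\big\},
\]
and $L'$ is its dual variable. It has at most $(w+1)s+m$ semidefinite blocks, each of size at most $\binom{w+d}{w}$.

We call $(L,L')\in\cM_d^X\times\cM_d^Y$ an \emph{$\eps$-solution} if $F(L,\tilde L')-F(\tilde L,L')\le\eps$ for all $(\tilde L,\tilde L')\in\cM_d^X\times\cM_d^Y$. A \emph{solution} is a $0$-solution, and one exists by the minimax theorem. The mean and the variance of $(L,L')$ are
\[
\bar z=(\bar x,\bar y):=(L(x),L'(y)),\qquad \Var:=L(\|x-\bar x\|^2)+L'(\|y-\bar y\|^2).
\]

\begin{lemma}\label{lem:round}
For every $\theta\in\Theta$ and $d\ge D$, each $\eps$-solution for $F_\theta$ satisfies $\Gamma(F_\theta)\le\eps+K\sqrt{\Var}$. If $\eps=\Var=0$, then $\bar z$ is a saddle point and $F_\theta(L,L')=F_\theta(\bar z)$.
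\end{lemma}
\begin{proof}
Let $x^\alpha$ be a block monomial of degree at most $D$. Then $x^\alpha-\bar x^\alpha$ is a sum of at most $D$ terms $(x_k-\bar x_k)x^\beta\bar x^{\beta'}$. The Cauchy--Schwarz inequality gives $|L(x^\alpha)-\bar x^\alpha|\le D\sqrt{\Var}$, and likewise for $L'$. Hence $\viol(\bar z)\le K\sqrt{\Var}$. Taking point evaluations for $\tilde L$ and $\tilde L'$ gives $\gap(\bar z)\le\eps+K\sqrt{\Var}$. Both claims follow from these estimates and \eqref{eq:gapviol}.
\end{proof}

\subsection{The main theorem}
By Lemma~\ref{lem:round}, a solution with zero variance always certifies a saddle point. Our main result is a converse at polynomial order.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on the block size $w$ and the degree $D$, with the following property. Suppose Assumption~\ref{ass} holds and $R$ satisfies \eqref{eq:R}. Then, with probability at least $1-\delta$, one of the following holds for $F_\theta$ and its relaxation \eqref{eq:relax}.
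\begin{enumerate}
\item[(i)] There is exactly one saddle point $z^*$. For all $d\ge R^C$ and $\eps\ge0$, every $\eps$-solution satisfies
\[
\Var+\|\bar z-z^*\|^2\le R^C\eps.
\]
In particular, every solution has $\Var=0$, mean $z^*$ and value $F_\theta(z^*)$.
\item[(ii)] There is no saddle point, and $\Gamma(F_\theta)\ge R^{-C}$. For all $d\ge D$ and $\eps\le R^{-C}$, every $\eps$-solution satisfies $\Var\ge R^{-C}$.
\end{enumerate}
\end{theorem}

Letting $\delta\to0$ shows that, for almost every $\theta\in\Theta$, the relaxation solves the saddle point problem for $F_\theta$ exactly at all large orders.

\begin{example}
The squares in \eqref{eq:pert} cannot be omitted. On $[-1,1]^2$, consider $xy-\beta x^2+a_1x-a_2y$ with $\beta>0$ and $|a_1|,|a_2|<1$. A best response in $x$ is always $\pm1$. The best response to $x=\pm1$ is $y=\pm1$, and the best response to that is $x=\mp1$. So there is no saddle point. Yet the duality gap is at most $\beta$, which can be arbitrarily small.
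\end{example}

\section{Saddle points of the perturbed problem}\label{sc:gap}
\begin{definition}
Let $f$ be a polynomial, $t\in(0,1]$ and $\gamma\ge0$. We call $(u,\lambda)\in Z\times\R^m$ a \emph{$(t,\gamma)$-pair} of $f$ if
\begin{gather}
f(z)-f(u)\ge t\|z-u\|^2-\gamma\qquad\forall z\in Z,\label{eq:growth}\\
\Big\|\nabla f(u)-\sum_j\lambda_j\nabla c_j(u)\Big\|\le\gamma,\qquad \lambda_j\ge0,\quad\lambda_jc_j(u)=0\quad(j\notin E).\label{eq:kkt}
\end{gather}
The pair is \emph{$\eta$-strict} if $\lambda_j+c_j(u)\ge\eta$ for all $j\notin E$. A \emph{saddle $(t,\gamma)$-pair} of $F_\theta$ is a $(t,\gamma)$-pair $(u,\lambda)$ of $f=\Psi_\theta(\cdot,u)$.
\end{definition}

For a saddle pair, $f(u)=0$ and $\nabla f(u)=V_\theta(u)$, where $V_\theta:=(\nabla_xF_\theta,-\nabla_yF_\theta)$. If $\gamma\le1$, Assumption~\ref{ass}(a) gives $\|\lambda\|\le K$. If $\gamma=0$, then $u$ is a saddle point. It is the only one, since $\gap(z)\ge\Psi_\theta(z,u)>0$ for every other $z\in Z$. Sets of $\theta$ defined by the existence of such pairs are semialgebraic, hence measurable.

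\begin{theorem}\label{thm:gap}
There is a moderate $r$ such that, with probability at least $1-\delta$, either $F_\theta$ has an $r$-strict saddle $(r,0)$-pair or $\Gamma(F_\theta)>r$.
\end{theorem}

The event that such a pair exists is contained in the event that $\Gamma(F_\theta)$ is small. We will show that it has almost the same probability.

\subsection{Mixed strategies}
A \emph{mixed profile} is a product $\pi=\mu\otimes\mu'$ of probability measures on $X$ and $Y$. Its gap is $\max_yF_\theta(\mu,y)-\min_xF_\theta(x,\mu')$. Since the payoff is continuous and the sets are compact, there is a profile with gap zero, called an \emph{equilibrium} \cite{Gli}. Let $v(\theta)$ be its payoff. For $h>0$, let $\theta\pm he_k$ mean that $a_k$ is changed by $\pm h$, and put
\[
\alpha_k(\theta):=\varsigma_k\frac{v(\theta+he_k)-v(\theta)}h,\qquad\beta_k(\theta):=\alpha_k(\theta-he_k).
\]
The next lemma is an isolation argument in the spirit of \cite{BV}.

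\begin{lemma}\label{lem:pin}
If a mixed profile has gap at most $\gamma$, then its mean satisfies $\alpha_k-\gamma/h\le\bar z_k\le\beta_k+\gamma/h$ for all $k$. With probability at least $1-\delta$,
\begin{equation}\label{eq:pin}
\sum_k(\beta_k-\alpha_k)\le Nh/(\sigma\delta).
\end{equation}
\end{lemma}
\begin{proof}
For $k\le n$,
\[
v(\theta\pm he_k)\le\max_yF_\theta(\mu,y)\pm h\bar z_k\le v(\theta)+\gamma\pm h\bar z_k.
\]
The case $k>n$ is symmetric. Taking $\gamma=0$ shows that $\alpha_k\le\beta_k$. Since $v$ is $1$-Lipschitz in $a_k$, we have $|\alpha_k|\le1$. The integral of $\beta_k-\alpha_k$ over $a_k\in[-\sigma,\sigma]$ is a difference of two integrals of $\alpha_k$ over intervals of length $h$. So $\beta_k-\alpha_k$ has expectation at most $h/\sigma$, and Markov's inequality gives \eqref{eq:pin}.
\end{proof}

\subsection{A map that does not decrease volume}
From here to the end of the section, $t:=\sigma\delta/(32N)$. We use Minty's observation \cite{Minty} that the identity plus a monotone map does not decrease distances.

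\begin{lemma}\label{lem:expand}
There is a moderate $K$ such that, for all $\gamma\in(0,1]$,
\[
\Pr[\Gamma(F_\theta)\le\gamma]\le\Pr\big[F_\theta\text{ has a saddle }(t,K\sqrt\gamma)\text{-pair}\big]+2\delta.
\]
\end{lemma}
\begin{proof}
For each $\theta$, choose an equilibrium $\pi_\theta$, with mean $\bar z(\theta)$. Define
\[
T(a,b):=\big(a-8t\,\bar z(a,b),\ b+4t\mathbf 1\big).
\]
Let $\mathcal A$ be the closed set of $\theta\in\Theta$ for which $\Gamma(F_\theta)\le\gamma$ and \eqref{eq:pin} holds with $h=\sqrt\gamma$.

\emph{The image of $\mathcal A$.} Let $\theta\in\mathcal A$, and take $u\in Z$ with gap at most $\gamma$. Lemma~\ref{lem:pin}, applied to $\pi_\theta$ and to the point mass at $u$, gives $\|u-\bar z(\theta)\|\le K\sqrt\gamma$. By \eqref{eq:psi}, for $z\in Z$,
\begin{align*}
\Psi_{T\theta}(z,u)&=\Psi_\theta(z,u)+4t\|z-\bar z(\theta)\|^2-4t\|u-\bar z(\theta)\|^2\\
&\ge2t\|z-u\|^2-K\gamma.
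\end{align*}
Let $u'$ minimize $\Psi_{T\theta}(\cdot,u)$ over $Z$. The minimum is at most $0$, so $\|u'-u\|\le K\sqrt\gamma$. By the LICQ, $u'$ has KKT multipliers $\lambda$. Replacing the second argument $u$ by $u'$ changes $\Psi_{T\theta}$ and its gradient by at most $K\sqrt\gamma$. Therefore $(u',\lambda)$ is a saddle $(t,K\sqrt\gamma)$-pair of $F_{T\theta}$. Thus $T(\mathcal A)\subseteq\mathcal S$, where $\mathcal S$ is the set of parameters in $\Theta':=[-\sigma-8t,\sigma+8t]^{2N}$ that have such a pair.

\emph{Volumes.} For every $z\in Z$, we have $\int\Psi_\theta(z,u)\,d\pi_\theta(u)\ge0$. Integrating \eqref{eq:skew} against $\pi_{(a,b)}$ in $u$ and against $\pi_{(a',b)}$ in $u'$ gives
\[
(a-a')^\top\big(\bar z(a',b)-\bar z(a,b)\big)\ge0.
\]
Hence $\|T(a,b)-T(a',b)\|\ge\|a-a'\|$. So the slice of $\mathcal A$ at $b$ is a $1$-Lipschitz image of a subset of the slice of $\mathcal S$ at $b+4t\mathbf1$. A $1$-Lipschitz map between subsets of $\R^N$ does not increase Lebesgue outer measure. By Fubini's theorem, $\vol\mathcal A\le\vol\mathcal S$. Finally,
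\[
\frac{\vol(\Theta'\setminus\Theta)}{\vol\Theta}=(1+8t/\sigma)^{2N}-1\le e^{\delta/2}-1\le\delta,
\]
and $\Pr[\Gamma(F_\theta)\le\gamma]\le\Pr[\mathcal A]+\delta$ by Lemma~\ref{lem:pin}.
\end{proof}

\subsection{Strict complementarity}
\begin{lemma}\label{lem:strict}
There is a moderate $\eta\le1$ such that, with probability at least $1-\delta$, every saddle $(t,\eta^2)$-pair of $F_\theta$ is $\eta$-strict.
\end{lemma}
\begin{proof}
We will choose $\rho\le1$, and then $\eta\le\rho$. Fix $j\notin E$, assigned to block $i$, and a point $p$ of a $\rho$-net of $[-1,1]^{\cI_i}$. Put $g=\nabla c_j(p)\in\R^N$. Let $\mathcal B$ be the set of $\theta\in\Theta$ that have a saddle $(t,\eta^2)$-pair $(u,\lambda)$ with
\[
\lambda_j+c_j(u)\le\eta,\qquad\|u^{(i)}-p\|\le\rho.
\]
Suppose that $\theta=(a,b)$ and $\theta'=(a+\Delta g,b)$ both lie in $\mathcal B$, with pairs $(u,\lambda)$ and $(u',\lambda')$. Put $\xi=\|u'-u\|$. We bound $|\Delta|$.

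We have $|c_j(u')-c_j(u)|\le\eta$, and $\|\nabla c_j-g\|\le K\rho$ on the segment from $u$ to $u'$. So $|g^\top(u'-u)|\le\eta+K\rho\xi$. Adding the two inequalities \eqref{eq:growth} and using \eqref{eq:skew}, we get
\begin{equation}\label{eq:s1}
2t\xi^2\le2\eta^2+|\Delta|(\eta+K\rho\xi).
\end{equation}
Next, let $\tilde\lambda$ be $\lambda'-\lambda$ with $\Delta$ subtracted from its $j$th entry. Since $V_{\theta'}=V_\theta+\Delta g$, the two conditions \eqref{eq:kkt} give
\[
\Big\|\sum_l\tilde\lambda_l\nabla c_l(u)\Big\|\le K\xi+2\eta^2+K\rho|\Delta|.
\]
By complementarity, $(\lambda_l'-\lambda_l)c_l(u)=\lambda_l'(c_l(u)-c_l(u'))$ for every $l$. So the vector $(\tilde\lambda_lc_l(u))_l$ has norm at most $K\xi+\eta|\Delta|$. These two estimates bound $\|G(u)\tilde\lambda\|$. As $|\tilde\lambda_j|\ge|\Delta|-\eta$, Assumption~\ref{ass}(a) yields
\begin{equation}\label{eq:s2}
|\Delta|\le K(\xi+\eta)+K(\rho+\eta)|\Delta|.
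\end{equation}

Now fix $K\ge\|g\|$ for which \eqref{eq:s1} and \eqref{eq:s2} hold, and take $\rho=t/(4K^2)$. Then \eqref{eq:s2} gives $|\Delta|\le2K(\xi+\eta)$, and \eqref{eq:s1} becomes
\[
2t\xi^2\le2\eta^2+2K\eta(\xi+\eta)+\tfrac t2\xi(\xi+\eta).
\]
This forces $\xi\le5K\eta/t$, and so $|\Delta|\le12K^2\eta/t$.

In particular, $g\ne0$ when $\mathcal B\neq\emptyset$, because otherwise $\Delta$ could be arbitrary. Each line in the direction $(g,0)$ meets $\mathcal B$ in a set of diameter at most $12K^3\eta/t$. The orthogonal projection of $\Theta$ along this direction has volume at most $\sqrt N(2\sigma)^{2N-1}$. Hence
\[
\Pr[\mathcal B]\le6K^3\sqrt N\,\eta/(t\sigma).
\]
The blocks have at most $w$ variables, so the number of choices of $(j,p)$ has a moderate bound that does not depend on $\eta$. A union bound, with a sufficiently small moderate $\eta$, completes the proof.
\end{proof}

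\subsection{From approximate pairs to exact pairs}
\begin{lemma}\label{lem:hess}
Let $t',\eta\le1$ be moderate, and let $\deg f\le D$ and $\|f\|_1\le K$. There are moderate $\gamma_0$ and $\rho$ with the following property. If $(u,\lambda)$ is an $\eta$-strict $(t',\gamma_0)$-pair of $f$ and $A=\{j:c_j(u)=0\}$, then
\begin{equation}\label{eq:aug}
\cL:=f-f(u)-\sum_{j\in A}\big(\lambda_jc_j-\rho\,c_j^2\big)
\end{equation}
satisfies $\nabla^2\cL(u)\succeq\frac{t'}2I$.
\end{lemma}
\begin{proof}
For $j\notin A$, we have $\lambda_j=0$ and $c_j(u)\ge\eta$. Let $B$ have the columns $\nabla c_j(u)$, $j\in A$. By Assumption~\ref{ass}(a), its least singular value is at least $1/\kappa$, and $\|\lambda\|\le K$. Put $H=\nabla^2(f-\sum_j\lambda_jc_j)(u)$, so that $\nabla^2\cL(u)=H+2\rho BB^\top$.

Let $e$ be a unit vector with $B^\top e=0$, and let $\tau>0$ be small. Consider the map $\omega\mapsto(c_j(u+\tau e+B\omega))_{j\in A}$. At $\omega=0$, its value has norm at most $K\tau^2$, and its Jacobian is within $K\tau$ of $B^\top B$. For $\tau\le1/K$, Lemma~\ref{lem:std}(b) gives a zero $\omega$ with $\|B\omega\|\le K\tau^2$. After enlarging $K$, the point $z=u+\tau e+B\omega$ lies in $Z$, and $\tau\le\|z-u\|\le1$.

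The sum $\sum_j\lambda_jc_j$ vanishes at $z$ and at $u$. So \eqref{eq:growth}, \eqref{eq:kkt} and Taylor's formula give
\[
t'\tau^2-\gamma_0\le f(z)-f(u)\le\gamma_0+\tfrac12\tau^2e^\top He+K\tau^3.
\]
Choosing $\tau$ and then $\gamma_0$ moderate and small, we obtain $e^\top He\ge t'$. For any vector $e$, we have $\dist(e,\ker B^\top)\le\kappa\|B^\top e\|$. Lemma~\ref{lem:std}(a) now provides $\rho$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $\eta\le1$ be moderate. There is a moderate $\gamma_1$ such that, if $\theta\in\Theta$ and $F_\theta$ has an $\eta$-strict saddle $(t,\gamma_1)$-pair, then it has an $(\eta/2)$-strict saddle $(t/16,0)$-pair.
\end{lemma}
\begin{proof}
Let $(u,\lambda)$ be the given pair. We use the notation of Lemma~\ref{lem:hess} with $f=\Psi_\theta(\cdot,u)$ and $t'=t$, and we choose $\gamma_1\le\gamma_0$ last. Consider the square system
\[
\Phi(z,\lambda'):=\Big(V_\theta(z)-\sum_{j\in A}\lambda_j'\nabla c_j(z),\ (c_j(z))_{j\in A}\Big)=0.
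\]
At $(u,\lambda)$, we have $\|\Phi\|\le\gamma_1$, and the derivative has the form $(e,\omega)\mapsto(Je-B\omega,B^\top e)$. The mixed second derivatives of $F_\theta$ enter $J$ skew-symmetrically, so the symmetric part of $J$ is $H$.

Suppose $\|(Je-B\omega,B^\top e)\|\le1$. Then $\|\omega\|\le K(1+\|e\|)$, and
\[
\tfrac t2\|e\|^2\le e^\top Je+2\rho\|B^\top e\|^2\le\|e\|+\|\omega\|+2\rho.
\]
Thus $\|(e,\omega)\|\le K$, so the derivative has an inverse of norm at most $K$. Lemma~\ref{lem:std}(b) gives a zero $(u^*,\lambda^*)$ within $K\gamma_1$ of $(u,\lambda)$. Put $\lambda_j^*=0$ for $j\notin A$. For small $\gamma_1$, we have $u^*\in Z$, condition \eqref{eq:kkt} holds exactly, and $\lambda_j^*+c_j(u^*)\ge\eta/2$ for $j\notin E$.

It remains to prove \eqref{eq:growth}. Let $\cL^*$ be \eqref{eq:aug} formed with $\Psi_\theta(\cdot,u^*)$, $u^*$ and $\lambda^*$. Its value and gradient vanish at $u^*$. Its Hessian there is within $K\gamma_1$ of $\nabla^2\cL(u)$, and hence is at least $\frac t4I$. So there is a moderate $r_1$, independent of $\gamma_1$, such that $\|z-u^*\|\le r_1$ implies
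\[
\cL^*(z)\ge\tfrac t{16}\|z-u^*\|^2\qquad\text{and}\qquad\rho\,|c_j(z)|\le\eta/2\quad(j\in A).
\]
If also $z\in Z$, then $\lambda_j^*c_j(z)-\rho c_j(z)^2\ge0$ for all $j\in A$, so $\Psi_\theta(z,u^*)\ge\cL^*(z)$. For $z\in Z$ with $\|z-u^*\|\ge r_1$, the inequality \eqref{eq:growth} at $u$ gives
\[
\Psi_\theta(z,u^*)\ge t\|z-u^*\|^2-K\gamma_1\ge\tfrac t2\|z-u^*\|^2,
\]
provided that $\gamma_1\le tr_1^2/(2K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\eta$ from Lemma~\ref{lem:strict}, $\gamma_1$ from Lemma~\ref{lem:exact} and $K$ from Lemma~\ref{lem:expand}. Choose a moderate $\gamma$ with $K\sqrt\gamma\le\min\{\eta^2,\gamma_1\}$, and put $r=\min\{\gamma,\eta/2,t/16\}$. Let $\mathcal G$ be the event that $F_\theta$ has an $r$-strict saddle $(r,0)$-pair. The three lemmas give
\[
\Pr[\Gamma(F_\theta)\le\gamma]\le\Pr[\mathcal G]+3\delta.
\]
On $\mathcal G$ we have $\Gamma(F_\theta)=0$. Hence the probability that $\Gamma(F_\theta)\le\gamma$ while $\mathcal G$ fails is at most $3\delta$. Finally, replace $\delta$ by $\delta/3$ and $R$ by $3R$.
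\end{proof}

\section{Exact sparse certificates of polynomial degree}\label{sc:cert}
\begin{theorem}\label{thm:cert}
Let $f$ be sparse, with $\deg f\le D$ and $\|f\|_1\le K$. Suppose that $f$ has an $r$-strict $(r,0)$-pair $(u,\lambda)$ with $r$ moderate. Then $f-f(u)\in\cQ_d$ for a moderate $d$.
\end{theorem}

We may assume $f(u)=0$. A polynomial in one block is \emph{tame} if its degree and its supremum norm on $\Omega$ have moderate bounds. We first remove the constraints, then separate the blocks, and finally treat a single block.

\subsection{Removing the constraints}
Polynomial penalties of the following type appear in \cite{BaM,NS}. Here they must also preserve the zero of $f$ at $u$.

\begin{lemma}\label{lem:pen}
Under the hypotheses of Theorem~\ref{thm:cert}, there are tame $\Lambda_i\in\R[z^{(i)}]$ and a moderate $d$ such that $\Lambda=\sum_i\Lambda_i$ satisfies $f-\Lambda\in\cQ_d$, $\Lambda(u)=0$ and $\Lambda(z)\ge\frac r{16}\|z-u\|^2$ on $\Omega$.
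\end{lemma}
\begin{proof}
Take $A$, $\rho$ and $\cL$ from Lemma~\ref{lem:hess}. By Assumption~\ref{ass}(b), there is a moderate $M$ with
\begin{equation}\label{eq:M}
f(z)\ge r\|z-u\|^2-M\viol(z)\qquad\forall z\in\Omega.
\end{equation}
Let $K_0$ be a moderate bound for all $|c_j|$ on $\Omega$. Let $k\ge2+\rho/r$ be a moderate number, to be chosen last. Write $\tau_+=\max\{\tau,0\}$. By Lemma~\ref{lem:std}(c), there are univariate polynomials $p_1,p_2$ of moderate degree such that, on $[-K_0,K_0]$,
\[
\Big|p_1(\tau)-\frac1{\max\{\tau,1/k\}}\Big|\le\frac1k,\qquad|p_2(\tau)-k(-\tau)_+|\le\frac1k.
\]
Define
\[
\psi_j(\tau):=\begin{cases}-\lambda_j\tau+k\tau^2,&j\in E,\\-\lambda_j\tau\,(1-\tau p_1(\tau))^2,&j\in A\setminus E,\\-\tau\,(\tau-c_j(u))^2p_2(\tau)^2,&j\notin A,\end{cases}
\qquad\Lambda:=f+\sum_j\psi_j(c_j).
\]
Only the growth of $\Lambda$ needs proof. Let $\nu_j(\tau)=|\tau|$ for $j\in E$, and $\nu_j(\tau)=(-\tau)_+$ otherwise. We claim that, on $[-K_0,K_0]$ and with $K$ independent of $k$,
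\begin{align}
\psi_j(\tau)&\ge M\nu_j(\tau)-K/k&&\text{for all }j,\label{eq:p1}\\
\psi_j(\tau)&\ge-\lambda_j\tau+\rho\tau^2&&\text{for }j\in A,\ |\tau|\le r/(r+\rho),\label{eq:p2}\\
\psi_j(\tau)&\ge-(K/k)(\tau-c_j(u))^2&&\text{for }j\notin A.\label{eq:p3}
\end{align}
For $j\in E$, these follow by completing the square and from $k\ge\rho$.

Let $j\in A\setminus E$, so that $\lambda_j\ge r$. For $\tau\le0$, we have $p_1\ge k/2$. Hence $\psi_j\ge-\lambda_j\tau+rk\tau^2$, which gives both bounds. For $\tau\ge0$, we have $|1-\tau p_1|\le(1-k\tau)_++\tau/k$. So $\tau(1-\tau p_1)^2\le2/k+2K_0^3/k^2$, which gives \eqref{eq:p1}. If also $\tau\le r/(r+\rho)$, then
\[
|1-\tau p_1|\le\max\{1-(k-1)\tau,\ \tau\}\le1-\rho\tau/r\le1,
\]
which gives \eqref{eq:p2}.

Let $j\notin A$, so that $c_j(u)\ge r$. For $\tau\ge0$, both bounds follow from $|p_2|\le1/k$. For $\tau<0$, we have $\psi_j\ge0$, and $\psi_j\ge M|\tau|$ as soon as $k|\tau|\ge1+\sqrt M/r$. This proves the claim.

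The polynomial $\cL$ and its gradient vanish at $u$, and $\nabla^2\cL(u)\succeq\frac r2I$. By \eqref{eq:p2} and \eqref{eq:p3}, there is a moderate $r_1$, independent of $k$, such that
\[
\Lambda(z)\ge\cL(z)-\tfrac Kk\|z-u\|^2\ge\big(\tfrac r8-\tfrac Kk\big)\|z-u\|^2\qquad\text{if }\|z-u\|\le r_1.
\]
On all of $\Omega$, \eqref{eq:M} and \eqref{eq:p1} give $\Lambda(z)\ge r\|z-u\|^2-K/k$. A sufficiently large moderate $k$ finishes the proof.
\end{proof}

\subsection{Separating the blocks}
For strictly positive polynomials, the blocks can be separated by approximating partial minima \cite{GNS,KMR}. We need an approximation whose error vanishes to second order at $u$.

\begin{lemma}\label{lem:split}
Let $\Lambda=\sum_i\Lambda_i$ with tame $\Lambda_i$. Suppose that $u\in[-1,1]^N$, $\Lambda(u)=0$ and $\Lambda\ge\mu\|z-u\|^2$ on $\Omega$, with $\mu$ moderate. Put $\mu'=\mu/(4s)$. Then $\Lambda=\sum_iq_i$, with tame $q_i\in\R[z^{(i)}]$ such that $q_i(u)=0$ and $q_i\ge\mu'\|z^{(i)}-u^{(i)}\|^2$ on $\Omega$.
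\end{lemma}
\begin{proof}
Translate $u$ to $0$. Then $\Omega$ becomes a box containing $[-1,1]^N$, and $\nabla\Lambda(0)=0$. The affine Taylor parts of the $\Lambda_i$ sum to zero. After subtracting them, each $\Lambda_i$ has zero value and gradient at $0$. Put $\tilde\Lambda_i=\Lambda_i-2\mu'\|z^{(i)}\|^2$, so that $\sum_i\tilde\Lambda_i\ge\frac\mu2\|z\|^2$ on $\Omega$.

Form a tree rooted at $1$ by giving each $i\ge2$ an earlier block containing $\cC_i$ as its parent, and put $\cC_1=\emptyset$. Fix $i$, and write $\omega=(z_k)_{k\in\cC_i}$. Let $\zeta$ be the other variables in the blocks of the subtree rooted at $i$. The blocks containing a given variable are connected in the tree, so $\zeta$ does not occur outside this subtree. Let $\Phi_i(\zeta,\omega)$ be the sum of the $\tilde\Lambda_j$ over the subtree, and let $W_i(\omega)$ be its minimum over $\zeta$ in the box. Then
\begin{equation}\label{eq:dp}
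W_i\le\tilde\Lambda_i+\sum_{j\text{ child of }i}W_j\qquad\text{on }\Omega.
\end{equation}
Setting all variables except $\zeta$ to zero gives $\Phi_i(\zeta,0)\ge\frac\mu2\|\zeta\|^2$. In particular, $W_i=0$ when $\cC_i=\emptyset$, and we put $p_i=0$ in that case.

Suppose $\cC_i\ne\emptyset$. By Lemma~\ref{lem:std}(c), the derivatives of $\Phi_i$ up to order three are bounded by $K$. Therefore
\[
\Phi_i(\zeta,\omega)\ge\tfrac\mu2\|\zeta\|^2-K\|\omega\|(\|\zeta\|+\|\omega\|),\qquad\Phi_i(0,\omega)\le K\|\omega\|^2.
\]
The quadratic Taylor polynomial of $\Phi_i$ at $0$ satisfies the same bounds on the whole space. Its unconstrained minimum over $\zeta$ is a quadratic form $P_i(\omega)$, with $|P_i(\omega)|\le K\|\omega\|^2$. In both minimization problems, the displayed bounds force the minimizers to satisfy $\|\zeta\|\le K\|\omega\|$. So both minimizers lie in the box when $\|\omega\|\le1/K$. Inserting each into the other problem gives
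\[
|W_i(\omega)-P_i(\omega)|\le K\|\omega\|^3.
\]
By boundedness, this extends to all $\omega$ in the box after enlarging $K$.

Let $\varphi_i=(W_i-P_i)/\|\omega\|^2$, with $\varphi_i(0)=0$, and let $\eps=\mu'/(2s)$. We have $|\varphi_i|\le K\|\omega\|$, and $W_i-P_i$ is $K$-Lipschitz. Two points at a small moderate distance are either both within $\eps/(2K)$ of $0$, or both at distance at least $\eps/(4K)$ from $0$. In either case, the values of $\varphi_i$ at them differ by at most $\eps$. Lemma~\ref{lem:std}(c) gives a polynomial $\hat\varphi_i$ of moderate degree within $2\eps$ of $\varphi_i$. Then $p_i:=P_i+\|\omega\|^2\hat\varphi_i$ is tame, and $|p_i-W_i|\le2\eps\|\omega\|^2$.

Put $q_i=\Lambda_i-p_i+\sum_{j\text{ child of }i}p_j$. These polynomials sum to $\Lambda$ and vanish at $0$. By \eqref{eq:dp}, we have $q_i\ge(2\mu'-2s\eps)\|z^{(i)}\|^2=\mu'\|z^{(i)}\|^2$.
\end{proof}

\subsection{A single block}
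We combine the integrated Hessian of \cite{HN}, truncated square roots as in \cite{BR}, and Chebyshev identities as in \cite{GKV}.

\begin{lemma}\label{lem:block}
Let $z$ denote the variables of one block, and let $u$ lie in their unit cube. Let $q$ be tame, with $q(u)=0$ and $q\ge\mu\|z-u\|^2$ on $\Omega$, where $\mu$ is moderate. Then $q\in\cQ_d$ for a moderate $d$.
\end{lemma}
\begin{proof}
Put $\xi=z-u$. Since $\nabla q(u)=0$, we have $q=\xi^\top H(z)\xi$, where
\[
H(z)=\int_0^1(1-\tau)\nabla^2q(u+\tau\xi)\,d\tau.
\]
As $H(u)\succeq\mu I$, there is a moderate $\rho$ such that $H(z)\succeq\frac\mu2I$ for $\|\xi\|\le\rho$. For $\|\xi\|\ge\rho$, apply Lemma~\ref{lem:std}(a) with $T=\R\xi$. It follows that, for a moderate $K_1$, the polynomial matrix
\[
B:=H+K_1\big(\|\xi\|^2I-\xi\xi^\top\big)-\tfrac\mu4I
\]
has its spectrum in $[\mu/4,K]$ at every point of the unit cube. The term with $K_1$ annihilates $\xi$, so $q=\xi^\top B\xi+\frac\mu4\|\xi\|^2$.

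Let $p$ be the binomial series of $\sqrt\tau=\sqrt K\,(1-(1-\tau/K))^{1/2}$, truncated at degree $\ell$. Then $|p(\tau)^2-\tau|\le3Ke^{-\ell\mu/(4K)}$ on $[\mu/4,K]$. On the unit cube, the entries of $B-p(B)^2$ obey the same bound, and their degree is at most $K\ell$. Expand them in products $T_\alpha$ of Chebyshev polynomials:
\[
\xi^\top\big(B-p(B)^2\big)\xi=\sum_{k,l,\alpha}e_{kl\alpha}T_\alpha\,\xi_k\xi_l.
\]
Each Chebyshev coefficient is at most $2^w$ times the supremum norm. Hence, for a moderate $\ell$,
\[
\sum|e_{kl\alpha}|\le3Kw^22^w(K\ell+1)^we^{-\ell\mu/(4K)}\le\mu/4.
\]

In one variable, $1-T_j^2=(1-z_k^2)U_{j-1}^2$, where $U_{j-1}$ is the Chebyshev polynomial of the second kind. A telescoping sum gives a representation of $1-T_\alpha^2$ with SOS multiples of the $1-z_k^2$. Moreover,
\begin{align*}
2(1\pm T_\alpha)&=(1\pm T_\alpha)^2+(1-T_\alpha^2),\\
2(\xi_k^2+\xi_l^2)\pm4T_\alpha\xi_k\xi_l&=(1\pm T_\alpha)(\xi_k+\xi_l)^2+(1\mp T_\alpha)(\xi_k-\xi_l)^2.
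\end{align*}
So each $e_{kl\alpha}T_\alpha\xi_k\xi_l+\frac12|e_{kl\alpha}|(\xi_k^2+\xi_l^2)$ lies in $\cQ_d$ for a moderate $d$. Subtracting all these terms from $q$ leaves $\|p(B)\xi\|^2$ plus a nonnegative combination of the $\xi_k^2$.
\end{proof}

Theorem~\ref{thm:cert} follows by applying Lemmas~\ref{lem:pen}, \ref{lem:split} and~\ref{lem:block} in turn.

\section{Exactness and complexity}\label{sc:cons}
\subsection{Proof of the main theorem}
Take $\theta$ in the event of Theorem~\ref{thm:gap}. If $\Gamma(F_\theta)>r$, then Lemma~\ref{lem:round} gives $\Var\ge(r/2K)^2$ for every $\eps$-solution with $\eps\le r/2$. This is case (ii).

Otherwise, let $(z^*,\lambda)$ be an $r$-strict saddle $(r,0)$-pair. Then $z^*=(x^*,y^*)$ is the unique saddle point. The same pair is an $(r/2)$-strict $(r/2,0)$-pair of the sparse polynomial
\[
f(z):=\Psi_\theta(z,z^*)-\tfrac r2\|z-z^*\|^2.
\]
By Theorem~\ref{thm:cert}, $f\in\cQ_d$ for all $d\ge R^C$. Let $(L,L')$ be an $\eps$-solution. Since $L$ and $L'$ agree on constants, together they define a linear functional that is nonnegative on $\cQ_d$. Applying it to $f$ gives
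\[
\tfrac r2\big(\Var+\|\bar z-z^*\|^2\big)\le F_\theta(L,y^*)-F_\theta(x^*,L')\le\eps.
\]
With Lemma~\ref{lem:round}, this is case (i), after enlarging $C$. \qed

\subsection{Deciding existence in polynomial time}
Because of the gap in case (ii), existence can be decided without solving an SDP exactly.

\begin{corollary}\label{cor:alg}
Fix $w$ and $D$. Suppose that Assumption~\ref{ass} holds, the data are rational, and a given $R$ satisfies \eqref{eq:R} and bounds the input length. There is a deterministic algorithm that reads $O(\log R)$ digits of each entry of $\theta$, runs in time polynomial in $R$, and answers whether $F_\theta$ has a saddle point. A negative answer is always correct. With probability at least $1-2\delta$, the answer is correct and, if it is positive, comes with a point within $1/R$ of the saddle point.
\end{corollary}
\begin{proof}
Let $\eps$ be moderate. Take a grid of mesh $\eps$ in $[-1,1]$, and replace $X$ and $Y$ by the grid points that violate no constraint by more than $K\eps$. By rounding and Assumption~\ref{ass}(b), the Hausdorff distances to $X$ and $Y$ are at most a moderate multiple of $\eps$. The new sets are defined by conditions on single blocks. By the RIP, the block marginals of distributions on them are exactly the consistent families of admissible block distributions \cite{BM,Las06}. These form two explicit polytopes of size polynomial in $R$, on which the payoff is bilinear. So linear programming computes $v$, and also $\gap(z)$ at a given $z$, to any moderate accuracy in polynomial time.

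Let $h$ be moderate. Compute intervals that contain $[\alpha_k,\beta_k]$ and are longer by at most $h$. Let $\omega$ be the sum of their lengths, and let $z^0\in[-1,1]^N$ lie in their product. By Lemma~\ref{lem:pin}, every saddle point is within $\omega$ of $z^0$.

Let $\varphi$ be the right side of \eqref{eq:gapviol}. It vanishes at saddle points and has a moderate Lipschitz constant $K_1$. Compute $\varphi(z^0)$ to accuracy $h$. Answer negatively if the result exceeds $K_1\omega+h$; this is never wrong. Otherwise, answer positively and return $z^0$.

With probability at least $1-2\delta$, both \eqref{eq:pin} and the conclusion of Theorem~\ref{thm:main} hold. Then $\omega\le2Nh/(\sigma\delta)$, and in case (ii) we have $\varphi(z^0)\ge R^{-C}$. A sufficiently small moderate $h$ gives the claim.
\end{proof}

\begin{remark}
For the instances of Theorem~\ref{thm:hard}, noise of size $\sigma\le1/(10N)$ changes the payoff by at most $1/5$. So approximating $\min_x\max_yF_\theta$ within $1/4$ remains NP-hard. The algorithm decides whether the duality gap vanishes without estimating its size. There is no conflict, because the noise can destroy degenerate saddle points of $F$.
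\end{remark}

\subsection{Minimization and the CS-LME relaxation}
Qu and Tang \cite{QT} also asked whether their relaxation converges finitely, at least generically. The case $n'=0$ gives a quantitative answer under Assumption~\ref{ass}.

\begin{corollary}\label{cor:min}
Let $n'=0$, and suppose the hypotheses of Theorem~\ref{thm:main} hold. With probability at least $1-\delta$, we have $F_\theta-\min_XF_\theta\in\cQ_d$ for all $d\ge R^C$. Suppose also that CS-LMEs exist, and append the bounds $1-x_k^2\ge0$ to the blocks of the CS-LME reformulation. Then, on the same event, its sparse SOS relaxation is tight at every order $d\ge R^C$ at which it is defined.
\end{corollary}
\begin{proof}
Here $\Gamma(F_\theta)=0$, so case (i) occurs, and its proof gives the membership. The cone of the CS-LME relaxation contains $\cQ_d$. By the LICQ, the minimizer is a KKT point. It therefore extends to a feasible point of the reformulation \cite{QT}, and the relaxation value cannot exceed $\min_XF_\theta$.
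\end{proof}

\section{Conclusions and discussions}\label{sc:dis}
Correlative sparsity alone does not make saddle points tractable. For compact, well-conditioned constraints with bounded degree and block size, a small random change in $2N$ coefficients does: with high probability, one SDP of polynomial size solves the perturbed problem exactly.

The exponent $C$ produced by the proofs is large, and we have not tested the relaxation numerically. It would be useful to know the true dependence of the order on $N$ and $1/\sigma$. We also need the LICQ for all constraints together, whereas \cite{QT} only needs nonsingularity within each block. Whether Theorem~\ref{thm:main} has an analogue under that weaker condition is open. Finally, our use of mixed strategies relies on compactness, so the unbounded sets allowed in \cite{NYZ} call for another argument.

\begin{thebibliography}{99}
\bibitem{BR} F.~Bach and A.~Rudi, \emph{Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials}, SIAM J. Optim., 33 (2023).
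\bibitem{BaM} L.~Baldi and B.~Mourrain, \emph{On the effective Putinar's Positivstellensatz and moment approximation}, Math. Program., 200 (2023).
\bibitem{BV} R.~Beier and B.~V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput., 35 (2006).
\bibitem{BM} D.~Bienstock and G.~Mu\~noz, \emph{LP formulations for polynomial optimization problems}, SIAM J. Optim., 28 (2018); arXiv:1501.00288.
\bibitem{Gli} I.~L. Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc., 3 (1952).
\bibitem{GKV} S.~Gribling, E.~de~Klerk, and J.~Vera, \emph{Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube}, preprint, 2025.
\bibitem{GNS} D.~Grimm, T.~Netzer, and M.~Schweighofer, \emph{A note on the representation of positive polynomials with structured sparsity}, Arch. Math., 89 (2007).
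\bibitem{HN} J.~W. Helton and J.~Nie, \emph{Semidefinite representation of convex sets}, Math. Program., 122 (2010).
\bibitem{KMR} M.~Korda, V.~Magron, and R.~R\'{\i}os-Zertuche, \emph{Convergence rates for sums-of-squares hierarchies with correlative sparsity}, Math. Program., 209 (2025).
\bibitem{LL} R.~Laraki and J.~B. Lasserre, \emph{Semidefinite programming for min--max problems and games}, Math. Program., 131 (2012).
\bibitem{Las06} J.~B. Lasserre, \emph{Convergent SDP-relaxations in polynomial optimization with sparsity}, SIAM J. Optim., 17 (2006).
\bibitem{Minty} G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962).
\bibitem{Nie14} J.~Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program., 146 (2014).
\bibitem{Nie19} J.~Nie, \emph{Tight relaxations for polynomial optimization and Lagrange multiplier expressions}, Math. Program., 178 (2019).
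\bibitem{NQTZ} J.~Nie, Z.~Qu, X.~Tang, and L.~Zhang, \emph{A characterization for tightness of the sparse Moment-SOS hierarchy}, arXiv:2406.06882, 2024.
\bibitem{NS} J.~Nie and M.~Schweighofer, \emph{On the complexity of Putinar's Positivstellensatz}, J. Complexity, 23 (2007).
\bibitem{NYZ} J.~Nie, Z.~Yang, and G.~Zhou, \emph{The saddle point problem of polynomials}, Found. Comput. Math., 22 (2022).
\bibitem{QT} Z.~Qu and X.~Tang, \emph{A correlatively sparse Lagrange multiplier expression relaxation for polynomial optimization}, SIAM J. Optim., 34 (2024).
\bibitem{Quant} \emph{Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy}, arXiv:2612.20930, 2026.
\bibitem{Rob} S.~M. Robinson, \emph{Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems}, SIAM J. Numer. Anal., 13 (1976).
\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004).
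\bibitem{WKKM} H.~Waki, S.~Kim, M.~Kojima, and M.~Muramatsu, \emph{Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity}, SIAM J. Optim., 17 (2006).
\end{thebibliography}

\end{document}
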